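\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sof}{sp}

\begin{document}
\title{Deterministic Approximation of Closed Queueing Networks with Many Queues and Many Interactive or Large Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known exact algorithms for closed multiclass product-form networks, including the multi-branched Method of Moments, take exponential time when the numbers of queues and classes grow together. We give a deterministic approximation algorithm for this regime. Consider $M$ fixed-rate queues and $N$ jobs. Assume that each class either spends at least a fraction $\delta$ of its time thinking or has at least $100(M+\log(1/\eps))$ jobs. Up to a polynomial factor, the algorithm takes time $\exp\big((\delta^{-1}\log\frac{M+N}{\eps})^{O(1)}\big)$. It returns the normalizing constant with relative error at most $\eps+\pi_\delta$, where $\pi_\delta$ is the probability that, at some queue, the number of jobs plus one is below $\delta$ times its mean. Throughputs and queue-lengths have similar guarantees.

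The term $\pi_\delta$ is zero if all utilizations are at most $1-\delta$, and it stays below $\eps$ in the presence of any number of sufficiently concentrated bottlenecks. For fixed $\delta$, these models therefore have a deterministic quasi-polynomial approximation scheme, with no further condition on topology or demands.
\end{abstract}

\section{Introduction}
Closed product-form queueing networks \cite{BCMP} are a standard tool for sizing systems shared by several classes of users. Their equilibrium distribution is explicit except for a normalizing constant. Convolution \cite{Buz,RK}, Mean Value Analysis (MVA) \cite{RL} and RECAL \cite{CG} solve them at a cost exponential in the number of classes or of queues. Casale's Method of Moments (MoM) \cite{Cas06,CoMoM} makes large populations affordable. Its multi-branched version \cite{Cas09,Cas11} attacks the case that remains hard, that of many queues \emph{and} many classes. The savings are large, but the cost is still exponential in this case.

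Such models are therefore approximated. Iterative variants of MVA \cite{Sch,CN} are fast, but cannot be asked for a prescribed accuracy and do not return the normalizing constant. Asymptotic expansions \cite{MM,Cas17} become accurate when a large parameter grows with the dimensions held fixed. Monte Carlo integration \cite{RTW} applies generally, and since the integrand is log-concave, randomized polynomial time follows from \cite{LV06}. Deterministic guarantees are harder to obtain. No deterministic method can integrate general log-concave functions efficiently from evaluations alone \cite{BF}, and methods based on zero-free regions, such as \cite{Bar}, need bounds on the strength and overlap of the interactions.

In this paper we give a deterministic algorithm whose cost, for fixed $\delta$, is quasi-polynomial in the numbers of queues, classes and jobs and in $1/\eps$. Each class must either think for at least a fraction $\delta$ of its time or have at least $100(M+\log(1/\eps))$ jobs. The error is $\eps$ plus the probability that some long queue falls far below its mean. In particular, any accuracy is reached on networks with such classes if no server is busy more than, say, $99\%$ of the time. Concentrated bottlenecks are also allowed, and the algorithm need not be told where they are. We know of no earlier deterministic approximation scheme of subexponential cost for these models.

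The idea is to change variables in the integral form of the normalizing constant so that its boundary disappears while log-concavity is kept. A Langevin sampler for the new integrand then behaves like a low-degree polynomial of its own noise. This allows us to replace the noise by an explicit set of points. Samplers on transformed domains \cite{HKRC}, their discretization \cite{Dal}, and annealing with covariance rescaling \cite{LV06} are known techniques. Our contribution is the transformation, its smoothness without any condition number, and the resulting removal of randomness.

Section~\ref{S:back} gives background and Section~\ref{S:ex} discusses a small model. Section~\ref{S:main} states the main result, Theorem~\ref{T:main}, and proves it. Costs are compared in Section~\ref{S:cost}, and Section~\ref{S:end} concludes.

\section{Background}
\label{S:back}
The network has $M$ fixed-rate single-server queues, with replicas listed separately, and $R$ classes. Class $r$ has $N_r\ge1$ jobs, think time $Z_r\ge0$ and demands $D_{k,r}\ge0$, which are rational and not all zero. Let $N=\sum_rN_r$ and let $G$ be the normalizing constant. We write $X_r$ for the throughputs, $Q_{k,r}$ for the mean queue-lengths, $Q_k=\sum_rQ_{k,r}$, and $U_k=\sum_rD_{k,r}X_r$. The random number of jobs at queue $k$ is $n_k$.

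\subsection{Integral Form}
Put
\[
L_r(x)=Z_r+\sum_kD_{k,r}x_k,\quad V(x)=\sum_kx_k-\sum_rN_r\log L_r(x).
\]
Writing each factor $n_k!$ of the product form as an Euler integral gives \cite{MM}
\[
G=\frac{I}{\prod_rN_r!},\qquad I=\int_{\RR_+^M}e^{-V(x)}dx .
\]
The function $V$ is convex. Let $\nu$ be the law with density $e^{-V}/I$. It is obtained by drawing an equilibrium state and then independent variables $x_k\sim\mathrm{Gamma}(n_k+1)$. The constants with replicated queues in a MoM basis are, up to normalization, moments of such laws. We have
\begin{equation}
\label{E:ind}
\begin{gathered}
\E_\nu x_k=1+Q_k,\qquad X_r=N_r\E_\nu[1/L_r],\\
Q_{k,r}=N_r\E_\nu[D_{k,r}x_k/L_r].
\end{gathered}
\end{equation}

\subsection{Results Used}
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Matrix norms are operator norms unless marked HS (Hilbert--Schmidt). In (F2)--(F4), $\mu$ is a probability measure proportional to $e^{-f}$ on a convex subset of $\RR^M$, with $f$ convex.

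(F1) Marginals of log-concave functions are log-concave \cite{Pre}. A real log-concave variable $Y$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr(|Y-\E Y|>ts)\le e^{1-t}$ \cite{LV07}. If $Y\ge0$, then $s\le C\E Y$ and $\Pr(Y\le t\E Y)\le Ct$ \cite{Lat}.

(F2) For any point $x^0$ of the domain, $\E_\mu e^{(f-f(x^0))/2}\le2^M$. This follows from $f(\frac{x+x^0}2)\le\frac{f(x)+f(x^0)}2$ by a change of variables.

(F3) If $\nabla^2f\succ0$, then $\Var_\mu g\le\E_\mu[\nabla g^T(\nabla^2f)^{-1}\nabla g]$ for smooth $g$ (Brascamp--Lieb \cite{BL}).

(F4) For smooth $g$, $\Var_\mu g\le C\log(2M)\,\|\Cov\mu\|\;\E_\mu|\nabla g|^2$ (Klartag \cite{Kla}).

(F5) Given $n$ and $\Delta$, one can construct deterministically, in time $\exp(\Delta^{O(1)}\log n)$, a multiset $\Xi\subset\mathbb Q^n$ with the following property. For every real polynomial $\Theta$ of degree at most $\Delta$, the fraction of $\xi\in\Xi$ with $\Theta(\xi)\le1$ is within $0.1$ of the standard Gaussian probability of this event \cite{KM}; see also \cite{OST}.

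\section{Motivating Example}
\label{S:ex}
With two queues and one class,
\[
V(x)=x_1+x_2-N\log(Z+D_1x_1+D_2x_2).
\]
The Hessian has rank one, so $V$ is not strongly convex. Along its null direction, only the boundary of the quadrant confines $x$. A boundary is easy to smooth if it is met on the scale of a few jobs, and it can be ignored if it is never approached. The remaining case is measured by
\[
\pi_\delta=\Pr\big(1+n_k<\delta(1+Q_k)\text{ for some }k\big).
\]
If both means satisfy $1+Q_k\le1/\delta$, then $\pi_\delta=0$. Now let $N\to\infty$. If $D_1>D_2$, queue 1 holds almost all jobs and queue 2 stays short, so $\pi_\delta\to0$ for small fixed $\delta$. If $D_1=D_2$, the jobs are split uniformly between the queues and $\pi_\delta\to\delta$.

The general algorithm rests on three observations.
\begin{enumerate}
\item If the partial derivatives of $V$ are bounded, a change of each coordinate removes the boundary and preserves convexity.
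\item Up to mass about $\pi_\delta$, each coordinate can be confined to a multiplicative window. The best windows maximize a concave function.
\item Once confined, the integrand is smooth on the scale of its own covariance, however ill-conditioned that covariance is.
\end{enumerate}

\section{The Deterministic Approximation Method}
\label{S:main}
\begin{theorem}
\label{T:main}
Let $\delta,\eps\in(0,\frac14]$. Suppose that every class is either \emph{interactive}, $X_rZ_r\ge\delta N_r$, or \emph{large}, $N_r\ge100(M+\log(1/\eps))$. A deterministic algorithm, given the model, $\delta$ and $\eps$, returns estimates such that
\[
(1-\eps-\pi_\delta)G\le\hat G\le(1+\eps)G
\]
and, for every class $r$,
\begin{gather*}
\textstyle\sum_k|\hat Q_{k,r}-Q_{k,r}|\le C(\eps+\pi_\delta)N_r,\\
|\hat X_r-X_r|\le C\delta^{-1}(\eps+\pi_\delta)X_r .
\end{gather*}
It uses $\exp\big((\delta^{-1}\log\frac{M+N}\eps)^{O(1)}\big)$ bit operations, times a polynomial in the input length.
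\end{theorem}

\begin{corollary}
\label{C:main}
If $U_k\le1-\delta$ for all $k$, then $\pi_\delta=0$. More generally, for a suitable $C$ we have $\pi_\delta\le\eps$ whenever every queue, with at most $\eps/(C\delta)$ exceptions, satisfies $U_k\le1-\delta$ or
\[
v_k:=\frac{\sqrt{\Var n_k+1+Q_k}}{1+Q_k}\le\frac1{C\log(M/\eps)} .
\]
\end{corollary}
\begin{proof}
The density of $x_k$ is log-concave and equals $\Pr(n_k=0)=1-U_k$ at zero. Its hazard rate is nondecreasing, so $1+Q_k\le1/(1-U_k)$. A queue with $U_k\le1-\delta$ thus contributes nothing to $\pi_\delta$. By Markov's inequality given $n_k$, any queue contributes at most $2\nu(x_k\le2\delta\E x_k)$. Since $v_k$ is the coefficient of variation of $x_k$, (F1) bounds this by $C\min\{\delta,e^{-1/(2v_k)}\}$.
\end{proof}

The rest of the section proves Theorem~\ref{T:main}. Set
\[
\kappa=\Big\lceil C_0\,\delta^{-2}\log\frac{M+N}\eps\Big\rceil .
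\]
The absolute constant $C_0$ is chosen last, and the other constants in the proof do not depend on it. Thus $\kappa$ is as large as needed, and each fixed polynomial in $M,N,1/\eps,\kappa$ is at most $e^{\kappa/10}$.

\subsection{Removing the Boundary}
We first replace the logarithm by a function of bounded slope. Let $\sof(u)=\log(1+e^u)$ and $\sigma(s)=\sof(\kappa s)/\kappa$. Define $\psi$ by $\psi(2)=\log2$ and
\[
\psi'(s)=\frac1{1+\sigma(s-1)}+\sigma(1-s).
\]
The identities $1+\sigma(s-1)=s+\sigma(1-s)$ and $\sigma'(s-1)+\sigma'(1-s)=1$ give, for $s\ge0$,
\[
0<\psi'(s)\le3,\qquad s\psi'(s)\le2,\qquad-\psi''(s)\ge(s+2)^{-2}.
\]
For $s\ge2$, both $|\psi(s)-\log s|$ and $|s\psi'(s)-1|$ are at most $e^{-\kappa}$. Since $|\sigma'|\le1$ when $|\mathrm{Im}\,s|\le1/\kappa$, the function $\psi'$ is holomorphic and bounded by $5$ within distance $1/\kappa$ of $[-1,\infty)$.

Given scales $\bar L_r>0$, put $\ell_r=L_r/\bar L_r$, $d_{k,r}=D_{k,r}/\bar L_r$ and $d_r=(d_{k,r})_k$. From now on we replace $L_r$ by $\ell_r$ in $V$, which multiplies $I$ by a known factor. Let
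\[
\tilde V(x)=\sum_kx_k-\sum_rN_r\psi(\ell_r(x)),
\]
and let $\tilde I$ and $\tilde\nu$ be the corresponding integral and law on $\RR^M_+$.

\begin{lemma}
\label{L:scale}
Scales can be computed in polynomial time such that:

(a) $\ell_r(\mathbf1)\le\E_\nu\ell_r\le\kappa$, $\;\E_\nu[1/\ell_r]\ge\delta/16$, and $\sum_rN_rd_{k,r}\le\kappa$;

(b) $|\tilde I/I-1|$, the total variation distance between $\nu$ and $\tilde\nu$, $\E_\nu|\psi'(\ell_r)-1/\ell_r|$ and $\E_\nu|\ell_r\psi'(\ell_r)-1|$ are all at most $\eps/100$.
\end{lemma}
\begin{proof}
Let $x^0$ minimize $V$, and let $\theta(u)=u-1-\log u$. First-order optimality gives
\begin{equation}
\label{E:breg}
V(x)-V(x^0)\ge\sum_rN_r\,\theta\big(L_r(x)/L_r(x^0)\big).
\end{equation}
Let $\mathcal G$ be the set where $L_r(x)/L_r(x^0)\in[\frac12,2]$ for every large class. If one of these ratios is outside $(\frac12,2)$, then (\ref{E:breg}) is at least $t=19(M+\log(1/\eps))$.

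By convex programming, find $x^*$ with $V(x^*)\le V(x^0)+1$. It suffices to search $[1/(2M),N+1]^M$, where the gradient is polynomially bounded. Then $x^*\in\mathcal G$. For a large class set $\bar L_r=L_r(x^*)/8$, so that $4\le\ell_r(x^0)\le16$ and $2\le\ell_r\le32$ on $\mathcal G$. For any other class set $\bar L_r=Z_r/2$, so that $\ell_r\ge2$ everywhere.

On $\mathcal G$ we have $|\tilde V-V|\le Ne^{-\kappa}$. Convexity along rays from $x^0$ then gives $\tilde V\ge\tilde V(x^0)+t-1$ outside $\mathcal G$. Also $1/\ell_r\le e^{(V-V(x^0))/4}$ everywhere, by (\ref{E:breg}) and $1/u\le e^{1+\theta(u)}$. By (F2), each of $\nu(\mathcal G^c)$, $\tilde\nu(\mathcal G^c)$ and $\E_\nu[\ell_r^{-1};\mathcal G^c]$ is at most $2^Me^{-t/4}\le\eps/1000$. This proves (b).

For a large class, $\ell_r\le32$ with probability at least $\frac12$. Any other class is interactive, so $\E_\nu[2/\ell_r]\ge\delta$ and $\ell_r\le4/\delta$ with probability at least $\delta/2$. In both cases $\E_\nu[1/\ell_r]\ge\delta/16$, and (F1) gives $\E_\nu\ell_r\le C\delta^{-2}\le\kappa$. Finally, $\E_\nu x_k\ge1$, and
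\[
1\ge U_k=\sum_rN_rd_{k,r}\E_\nu[1/\ell_r]\ge\kappa^{-1}\sum_rN_rd_{k,r}.\qedhere
\]
\end{proof}

Let $B$ be the matrix with rows $\sqrt{N_r}\,d_r^T$. The row sums of $B^TB$ are at most $\kappa^2$, so $\|B\|\le\kappa$. Moreover, $\nabla\tilde V=\mathbf1-g$, where $g=\sum_rN_r\psi'(\ell_r)d_r$ has entries in $[0,3\kappa]$.

We now change variables. Let $\beta=10\kappa$ and
\begin{gather*}
\omega(w)=\frac1{1+e^{\beta w}},\qquad q(w)=\beta\int_w^\infty\sof(-\beta u)\,du,\\
\chi(w)=\int_{-\infty}^we^{-q(u)}du .
\end{gather*}
Then $q''=\beta^2\omega$. We have $q\le e^{-\beta w}$ for $w\ge0$ and $q\ge\beta^2w^2/2$ for $w\le0$. Treating the two signs separately gives
\begin{equation}
\label{E:chi}
\begin{gathered}
0\le1-\chi'\le2\omega,\qquad0\le\chi''\le3\beta\omega,\\
w-1\le\chi(w)\le\max(w,0)+1,\qquad\chi(-1)\le e^{-\kappa}.
\end{gathered}
\end{equation}
These functions are holomorphic on the strip $|\mathrm{Im}\,w|\le1/\beta$ and on the half-plane $\mathrm{Re}\,w\ge1$, and there
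\begin{equation}
\label{E:holo}
|\chi'-1|+|\chi''|+|q''|\le C\beta^2\omega(\mathrm{Re}\,w).
\end{equation}
On the strip this follows from $|\omega(w)|\le2\omega(\mathrm{Re}\,w)$, which also yields $\mathrm{Re}\,q(w)\ge q(\mathrm{Re}\,w)-1$. On the half-plane it follows from the series of $q$ in powers of $e^{-\beta w}$.

The substitution $x_k=\chi(w_k)$ gives $\tilde I=\int_{\RR^M}e^{-W_0}$, where
\[
W_0(w)=\tilde V(\chi(w_1),\dots,\chi(w_M))+\sum_kq(w_k).
\]

\begin{lemma}
\label{L:convex}
$W_0$ is convex. At points where all $\ell_r\le5\kappa^3$,
\[
\nabla^2W_0\succeq\kappa^{-7}B^TB+\diag(\omega(w_k)).
\]
\end{lemma}
\begin{proof}
With $J=\diag(\chi'(w_k))$,
\[
\nabla^2W_0=J\,\nabla^2\tilde V\,J+\diag\big(q''(w_k)+(1-g_k)\chi''(w_k)\big).
\]
The first term is positive semidefinite. By (\ref{E:chi}), the diagonal entries of the second are at least $(\beta^2-9\kappa\beta)\omega(w_k)=10\kappa^2\omega(w_k)$. If all $\ell_r\le5\kappa^3$, the quadratic form of the first term at $v$ is at least
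\[
2\kappa^{-7}|BJv|^2\ge\kappa^{-7}|Bv|^2-8\kappa^{-5}\sum_k\omega(w_k)v_k^2.\qedhere
\]
\end{proof}

\subsection{Windows}
Let $\rho=2\kappa^3$ and
\[
\phi(t)=e^\kappa\big[\sof(2\kappa(2-t))+\sof(2\kappa(t-\rho-1))\big].
\]
This positive convex function is at most $2e^{-\kappa}$ on $[3,\rho]$ and at least $e^\kappa$ outside $[1,\rho+2]$. For a positive vector $c$, define
\[
t_k=\frac{w_k+3}{c_k},\quad\Phi=\sum_kc_k\phi(t_k),\quad F(c)=\log\int e^{-W_0-\Phi}dw .
\]
Let $\mathcal C$ be the polytope $\{c:\kappa^{-2}\le c_k\le N,\ d_r\cdot c\le1\}$.

\begin{lemma}
\label{L:window}
$F$ is concave, $e^F\le\tilde I$, and $\max_{\mathcal C}e^F\ge(1-\pi_\delta-\eps/10)\tilde I$.
\end{lemma}
\begin{proof}
$\Phi$ is a sum of perspectives of $\phi$, so it is jointly convex in $(w,c)$. Concavity follows from Lemma~\ref{L:convex} and (F1), and the upper bound from $\Phi\ge0$.

Take $c_k=(1+Q_k)/\kappa^2$, which is in $\mathcal C$ by Lemma~\ref{L:scale}(a). Under $\nu$, except with probability $\eps/100$, every $k$ satisfies
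\[
w_k\ge-1,\qquad x_k\le\kappa(1+Q_k),\qquad1+x_k\ge(1+n_k)/\kappa .
\]
The first bound holds because $x_k$ has density at most one, and the second by (F1). The third is trivial if $1+n_k\le\kappa$, and otherwise follows from $\Pr(\mathrm{Gamma}(m)\le m/\kappa)\le(e/\kappa)^m$.

For $w_k\ge-1$, (\ref{E:chi}) gives $x_k+1\le w_k+3\le x_k+4$. Excluding also the event that defines $\pi_\delta$, we obtain $3\le\delta\kappa\le t_k\le\rho$ for all $k$, and hence $\Phi\le2MNe^{-\kappa}$. Since $e^{F(c)}=\tilde I\,\E_{\tilde\nu}e^{-\Phi}$, Lemma~\ref{L:scale}(b) completes the proof.
\end{proof}

It remains to evaluate $F$. Fix an \emph{admissible} $c$, meaning $\kappa^{-2}\le c_k\le2N$ and $d_r\cdot c\le2$. Let $w^0$ be the point where all $t_k=\rho$. For $0\le\lambda\le e^{O(\kappa)}$, put
\[
W=W_0+\Phi+\tfrac\lambda2|w-w^0|^2,\qquad\mu_\lambda\propto e^{-W}.
\]
Let $\Omega_a=\{w:1-a\le t_k\le\rho+2+a\text{ for all }k\}$. On $\Omega_{1/2}$, admissibility and (\ref{E:chi}) give $\ell_r\le5\kappa^3$. We call the functions $w_k$, $w_kw_l$, $\psi'(\ell_r)$ and $d_{k,r}x_k\psi'(\ell_r)$ the \emph{observables}. An index $k$ is \emph{short} if $c_k\le\kappa$, and \emph{long} otherwise.

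\begin{lemma}
\label{L:crude}
(a) $\mu_\lambda(\Omega_0^c)\le\exp(-e^{\kappa/2})$, $\;\Var t_k\le C\kappa^6$, and $e^{-O(\kappa)}\mathrm{Id}\preceq\Cov\mu_\lambda\preceq e^{O(\kappa)}\mathrm{Id}$.

(b) $|\nabla W(w^0)|\le e^{O(\kappa)}$, and all partial derivatives of $W$ of order $j\ge2$ are bounded by $j!\,e^{O(\kappa j)}$ on $\RR^M$.

(c) On $\Omega_{1/2}$, the map $\nabla W$ and the observables are within $e^{-\kappa^4}$ of polynomials of degree $\kappa^{O(1)}$.
\end{lemma}
\begin{proof}
(a) The bounds $-C\le\psi(s)\le\log(s+2)+1$ give $W_0\ge-e^{\kappa/10}$ and $W(w^0)\le e^{\kappa/10}$. Outside $\Omega_0$ we have $\Phi\ge\kappa^{-2}e^\kappa$, so (F2) gives the first claim. The upper bounds on variances follow from (F1). The lower bound follows from (b) and the Cram\'er--Rao inequality $\Cov\mu_\lambda\succeq(\E\nabla^2W)^{-1}$.

(b) The gradient bound is immediate. The Hessian is holomorphic and bounded by $e^{O(\kappa)}$ on the tube $\max_k|\mathrm{Im}\,w_k|\le\kappa^{-4}$. Apply Cauchy's estimates.

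(c) Let $t_k$ range over the complex $\kappa^{-3}$-neighborhood of $[\frac12,\rho+\frac52]$. For short $k$, the point $w_k$ lies in the strip of (\ref{E:holo}). For long $k$, it satisfies $\mathrm{Re}\,w_k\ge\kappa/4$. Hence $\chi,\chi',q',\phi'$ are holomorphic functions of $t_k$ there, bounded by $e^{O(\kappa)}$. The same holds for $\psi'$ near $[-1,6\kappa^3]$. Their Chebyshev series reach error $e^{-\kappa^5}$ at degree $\kappa^{O(1)}$. Substitute these polynomials in the observables and in
\begin{equation}
\label{E:grad}
\partial_kW=(1-g_k)\chi'(w_k)+q'(w_k)+\phi'(t_k)+\lambda(w_k-w_k^0).
\end{equation}
This amplifies the error by at most $e^{O(\kappa)}$.
\end{proof}

\subsection{Smoothness after Rescaling}
We need derivative bounds polynomial in $\kappa$, in place of those of Lemma~\ref{L:crude}(b). The next lemma shows that a Hessian of a certain form is controlled by the covariance alone. Its last step uses the symmetrization argument of Huang and Tropp \cite{HT}.

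\begin{lemma}
\label{L:hess}
Let $\mu\propto e^{-f}$ on a convex body in $\RR^M$, with $f$ smooth and $\frac14\mathrm{Id}\preceq\Cov\mu\preceq4\,\mathrm{Id}$. Suppose that
\[
\nabla^2f(z)\succeq\HH(z)=H_*+\sum_i\omega_i(a_i\cdot z)\,a_ia_i^T\succ0,
\]
where $H_*\succeq0$ is constant, $|a_i|\le b$, and the $\omega_i>0$ are smooth with $|\omega_i'|\le b\,\omega_i$. Then $(\E\|\HH\|^p)^{1/p}\le Cp^2b^4$ for $b\ge1$ and $p\ge\log(3M)$.
\end{lemma}
\begin{proof}
Let $\partial_j$ denote differentiation in the direction $\HH(z)^{-1/2}e_j$. By (F3), $\Var u\le\E\sum_j(\partial_ju)^2$ for every smooth $u$. The matrix with rows $\sqrt{\omega_i}\,a_i^T\HH^{-1/2}$ has norm at most one. Hence, for every $v$,
\begin{equation}
\label{E:gamma}
\sum_j|(\partial_j\HH)v|^2\le\sum_i\frac{\omega_i'^2}{\omega_i}(a_i\cdot v)^2|a_i|^2\le b^4\,v^T\HH v .
\end{equation}

Let $v$ be a unit eigenvector of $\E\HH$ for its largest eigenvalue $A$. By the form of $\HH$, the field $\HH v$ is the gradient of a function $u$. Then (F3) gives $\Var u\le A$, and together with (\ref{E:gamma}) it gives $\E|\HH v-Av|^2\le b^4A$. By (F4), $\Var(u-Av\cdot z)\le Cb^4A\log(2M)$. Since $\Var(Av\cdot z)\ge A^2/4$, we conclude that $A\le Cb^4\log(2M)$.

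We may assume that $p$ is an odd integer. Let $Y=\HH(z)-\HH(z')$ with $z,z'$ independent, so that $\E Y^p=0$. Differentiating in $z$ and working in an eigenbasis of $Y$,
\[
\|\partial_jY^p\|_{\rm HS}^2\le2p^2\tr\big(Y^{2p-2}(\partial_j\HH)^2\big).
\]
Apply the variance bound in $z$ and in $z'$ to each entry of $Y^p$, and use (\ref{E:gamma}):
\[
\E\tr Y^{2p}\le4p^2b^4\,\E\tr(Y^{2p-2}\HH(z)).
\]
Write $\|Y\|_p=(\E\tr|Y|^p)^{1/p}$. H\"older's inequality gives $\|Y\|_{2p}^2\le4p^2b^4\|\HH\|_p$. By Jensen's inequality and $M^{1/p}\le e$,
\[
\|\HH\|_p\le e\,(A+\|Y\|_{2p})\le e\big(A+2pb^2\|\HH\|_p^{1/2}\big),
\]
which implies the claim.
\end{proof}

For a smooth map $f$ between Euclidean spaces, let $\|\nabla^jf\|$ be the operator norm of its $j$th derivative, viewed as a linear map on the Hilbert tensor power. Equivalently, it is the supremum over unit $v$ of $\|\nabla^j(v\cdot f)\|_{\rm HS}$. For $\Lambda\ge1$, call $f$ \emph{$\Lambda$-regular} at a point if $\|\nabla^jf\|\le j!\Lambda^j$ there for all $j\ge1$. We use three rules.

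(R1) The sum or composition of two $\Lambda$-regular maps is $2\Lambda^2$-regular. This follows from Fa\`a di Bruno's formula, because operator norms multiply under tensor products.

(R2) The coordinatewise product of two $\Lambda$-regular maps, whose entries at the point are bounded by $\Lambda$, is $2\Lambda^2$-regular. This follows from Leibniz's formula, because $u\otimes v\mapsto(u_iv_i)_i$ has norm one.

(R3) The map $z\mapsto(f_i(a_i\cdot z))_i$ is $\Lambda^2$-regular if $|a_i|\le\Lambda$ and, for some positive numbers $\gamma_i$,
\[
|f_i^{(j)}|\le j!\Lambda^j\gamma_i\quad(j\ge1),\qquad\Big\|\sum_i\gamma_i^2a_ia_i^T\Big\|\le\Lambda^2 .
\]
Indeed, $\sum_iv_if_i^{(j)}a_i^{\otimes j}$ is obtained from the orthogonal sum $\sum_i(v_if_i^{(j)}/\gamma_i)\,e_i\otimes a_i^{\otimes(j-1)}$ by applying $e_i\mapsto\gamma_ia_i$ to the first factor.

We say that a matrix $S$ \emph{rounds} $\mu_\lambda$ if $z=S^{-1}w$ has covariance between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$. In that case put $\widehat W(z)=W(Sz)$, and let $\Lambda(z)$ be the least $\Lambda\ge1$ for which $\nabla\widehat W$ is $\Lambda$-regular at $z$.

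\begin{theorem}
\label{T:smooth}
Let $S$ round $\mu_\lambda$ and let $\kappa\le p\le\kappa^5$. Suppose that $Sz$ has law at most $2\mu_\lambda$ and that $(\E|z'-z|^p)^{1/p}\le e^{-\kappa^2/2}$. Then
\[
\E\Lambda(z')^p\le\kappa^{Cp},\qquad\Pr(Sz'\notin\Omega_{1/4})\le e^{-p}.
\]
\end{theorem}
\begin{proof}
The gradient of $t_k$ in $z$ is $a_k=S^Te_k/c_k$, and $|a_k|\le\kappa^4$ by Lemma~\ref{L:crude}(a). Define
\begin{gather*}
\HH=S^T(\kappa^{-7}B^TB+\lambda\mathrm{Id})S+\sum_k\omega_ka_ka_k^T,\\
\omega_k=c_k\phi''(t_k)+c_k^2\,\omega(w_k)\,\mathbf 1\{k\text{ short}\}.
\end{gather*}
The logarithmic derivative of $\omega_k$ in $t_k$ is bounded by $\kappa^4$. By Lemma~\ref{L:convex}, $\nabla^2\widehat W\succeq\HH$ on $\Omega_0$. By Lemma~\ref{L:crude}(a) and (F1), conditioning on $\Omega_0$ leaves the covariance of $z$ between $\frac14\mathrm{Id}$ and $4\,\mathrm{Id}$. Lemma~\ref{L:hess} therefore gives
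\begin{equation}
\label{E:Hmom}
\E_{\mu_\lambda}\big[\|\HH\|^p;\Omega_0\big]\le\kappa^{Cp}.
\end{equation}

We next show that, on $\Omega_{1/2}$,
\begin{equation}
\label{E:point}
\Lambda\le\big(\kappa(1+\|\HH\|)\big)^C .
\end{equation}
Fix a point of this box, and call a map of $z$ \emph{regular} if it is regular there with a constant of this form. Fix the numbers $\alpha_k=\omega(w_k)^{1/2}$ for short $k$ and $\alpha_k=e^{-\kappa}$ for long $k$. Then
\begin{equation}
\label{E:frame}
\|S^T\diag(\alpha)\|^2=\Big\|\sum_k(c_k\alpha_k)^2a_ka_k^T\Big\|\le1+\|\HH\| .
\end{equation}
By (\ref{E:holo}), on the disc of radius $\kappa^{-3}$ around $t_k$, the $t_k$-derivatives of $\chi(w_k)-w_k$, $\chi'(w_k)$ and $q'(w_k)$ are bounded by $\kappa^Cc_k\alpha_k^2$. Cauchy's estimates and (R3), with $\gamma_k=c_k\alpha_k$, show that the three maps with coordinates
\[
x_k-w_k,\qquad\frac{\chi'(w_k)-1}{\alpha_k},\qquad\frac{q'(w_k)}{\alpha_k}
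\]
are regular. The second has entries bounded by $2$.

Since $\|BS\|^2\le\kappa^7\|\HH\|$, the map $Bx=BSz+B(x-w)$ is regular. We have $\ell_r=\ell_r(0)+(Bx)_r/\sqrt{N_r}$, so (R1) and (R3) show that $u=(\sqrt{N_r}\,\psi'(\ell_r))_r$ is regular. Hence so are $g=B^Tu$ and $S^Tg=(BS)^Tu$. By (\ref{E:grad}),
\begin{multline*}
\nabla\widehat W=S^T(\mathbf1-g)+S^T\diag(\alpha)\Big(\frac{(\chi'-1)(1-g_k)+q'}{\alpha_k}\Big)_k\\
+\lambda S^T(Sz-w^0)+\sum_kc_k\phi'(t_k)a_k .
\end{multline*}
The first three terms are regular, using (R2), (\ref{E:frame}) and $\lambda S^TS\preceq\HH$. For the last, fix $\gamma_k=(c_k\phi''(t_k))^{1/2}$ at the point. We have $|\phi''(t_k+s)|\le C\phi''(t_k)$ for complex $|s|\le1/(2\kappa)$. So $(c_k\phi'/\gamma_k)_k$ is regular by (R3), and the map $e_k\mapsto\gamma_ka_k$ has squared norm at most $\|\HH\|$. This proves (\ref{E:point}).

Except with probability $2e^{-p\kappa^2/4}$, we have $Sz\in\Omega_0$ and $|z'-z|\le e^{-\kappa^2/4}$. In that case $Sz'\in\Omega_{1/4}$ and $\HH(z')\preceq2\HH(z)$, so (\ref{E:Hmom}) and (\ref{E:point}) apply. On the exceptional event use $\Lambda\le e^{O(\kappa)}$, which holds by Lemma~\ref{L:crude}.
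\end{proof}

\subsection{Forgetting the Starting Point}
Let $S$ round $\mu_\lambda$, and let $\Psi_t$ be the flow of the Langevin diffusion
\[
dz_t=-\nabla\widehat W(z_t)\,dt+\sqrt2\,d\mathsf B_t ,
\]
where $\mathsf B$ is a Brownian motion. The diffusion is reversible for $\mu_\lambda$, written in the coordinates $z$. The Jacobian $J_t$ of the flow satisfies $\dot J_t=-H_tJ_t$ with $H_t=\nabla^2\widehat W(z_t)\succeq0$, so the flow is nonexpansive.

\begin{lemma}
\label{L:forget}
There is an integer $T=\kappa^{O(1)}$, $T\ge\kappa^3$, such that for independent stationary starting points $z,z'$ and common noise,
\[
\E\|J_T\|_{\rm HS}^2\le e^{-\kappa^3},\qquad\E|\Psi_T(z)-\Psi_T(z')|^2\le e^{-\kappa^3}.
\]
\end{lemma}
\begin{proof}
By (F4), the spectral gap is at least $1/\kappa$. The matrix $\E_zJ_t$ is the derivative of $z\mapsto\E_zz_t$, so the spectral theorem gives $\E\|\E_zJ_t\|_{\rm HS}^2\le Me^{-2t/\kappa}$. Put $p=2\kappa^3$ and $t_1=p\kappa$. Call $z$ \emph{good} if
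\[
\|\E_zJ_{t_1}\|\le\tfrac12\quad\text{and}\quad\E_z\int_0^{t_1}\|H_t\|\,dt\le A .
\]
By Theorem~\ref{T:smooth} and Markov's inequality, for a suitable $A=\kappa^{O(1)}$ a stationary point is good except with probability $2e^{-p}$.

Let $z$ be good, let $v$ be any unit vector, and put $v_t=J_tv$. Since $|H_tv_t|^2\le\|H_t\|\,v_t^TH_tv_t$,
\[
\tfrac12\le\E_z\int_0^{t_1}|H_tv_t|\,dt\le\Big(A\,\E_z\int_0^{t_1}v_t^TH_tv_t\,dt\Big)^{1/2}.
\]
As $\frac d{dt}|v_t|^2=-2v_t^TH_tv_t$, we get $\E_z|v_{t_1}|^2\le1-1/(2A)$. The Markov property and stationarity now give
\[
\E\|J_{(j+1)t_1}\|_{\rm HS}^2\le\Big(1-\frac1{2A}\Big)\E\|J_{jt_1}\|_{\rm HS}^2+2Me^{-p}.
\]
After $\lceil2Ap\rceil$ rounds, and at all later times, the expectation is at most $5AMe^{-p}$. This proves the first bound with room to spare. The second follows by applying (F4) to $\Psi_T$ for fixed noise.
\end{proof}

\subsection{Removing the Randomness}
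\begin{theorem}
\label{T:eval}
Fix a constant $a$ and take $C_0$ large enough. For every admissible $c$, the value $F(c)$ and the $\mu_0$-expectations of the observables can be computed deterministically to within $e^{-a\kappa}$, in time $\exp(\kappa^{O(1)})$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
\emph{Annealing.} We have
\[
F(c)=\log\int e^{-W}dw\,\Big|_{\lambda=\lambda_0}+\frac12\int_0^{\lambda_0}\E_{\mu_\lambda}|w-w^0|^2d\lambda .
\]
By Lemma~\ref{L:crude}(b) at $\lambda=0$, we can choose $\lambda_0=e^{O(\kappa)}$ with two properties. The first term is within $e^{-a\kappa}/2$ of $\frac M2\log(2\pi/\lambda_0)-W(w^0)$, and $\lambda_0\mathrm{Id}\preceq\nabla^2W\preceq2\lambda_0\mathrm{Id}$ at $\lambda_0$. In particular, $S_0=\lambda_0^{-1/2}\mathrm{Id}$ rounds $\mu_{\lambda_0}$.

The expectation of an observable has derivative at most $e^{O(\kappa)}$ in $\lambda$, since this derivative is a covariance. Take a sufficiently fine uniform grid $\lambda_0>\lambda_1>\dots>0$, ending at zero and having $e^{O(\kappa)}$ points, and write $\mu^s=\mu_{\lambda_s}$. Then $\mu^{s-1}\le2\mu^s$. It suffices to estimate every observable under every $\mu^s$ to a suitable accuracy $\vartheta=e^{-O(\kappa)}$. By Lemma~\ref{L:crude}(a), the estimates for $\mu^{s-1}$ also yield a matrix $S_s$ that rounds $\mu^s$.

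\emph{The algorithm.} Let $h=1/\lceil e^{\kappa^3}\rceil$. Stage $s$ consists of $T/h$ Euler steps
\begin{equation}
\label{E:euler}
z\leftarrow z-h\nabla\widehat W(z)+\sqrt{2h}\,\xi_j
\end{equation}
with parameter $\lambda_s$, in the coordinates $z=S_s^{-1}w$. Each step is nonexpansive in $z$, because $0\preceq h\nabla^2\widehat W\preceq\mathrm{Id}$. A \emph{chain} starts at $w^0$ and runs the stages in order. We use $m=e^{O(\kappa)}$ chains, and each step of each chain has its own vector $\xi_j\in\RR^M$. Together these form a vector $\xi$ of dimension $e^{O(\kappa^3)}$.

Let $\xi$ range over the set $\Xi$ of (F5), for a degree $\kappa^{O(1)}$ determined below. All $\xi\in\Xi$ advance together. After each stage, average each observable over the chains and take the median of these averages over $\Xi$. The medians are the estimates, and they define the next matrix $S_s$.

We prove by induction on the stage that the estimates have accuracy $\vartheta$. The matrices used up to the current stage are then fixed matrices that round their measures. We hold them fixed, and first let $\xi$ be Gaussian. Put
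\[
\tau=e^{-\kappa^2},\qquad\eta=e^{-\kappa^4}.
\]
Distances below are measured in $w$. Passing to $z$ changes them by a factor of at most $e^{O(\kappa)}$.

\emph{Step 1: reference paths.} For each chain and stage, draw an independent auxiliary point $y_s\sim\mu^s$. Run stage $s$ from $y_s$ with the noise of the chain, and call the endpoint $Y_s$. For $s\ge1$ and $0\le i\le M$, also run stage $s$ from $Y_{s-1}+\tau e_i$, where $e_0=0$, and call the endpoint $Y_{s,i}$. Each iterate of these \emph{reference paths} depends on the noise of at most two stages.

Realize the noise as Brownian increments, and run the diffusion along the same schedules. Without the translation $\tau e_i$, its law during stage $s$ is at most $2\mu^s$. The translation moves it by at most $e^{O(\kappa)}\tau$. By Lemma~\ref{L:crude} and (F1), for $p\le\kappa^5$ its increments over times at most $h$ have $L^p$ norm at most $e^{O(\kappa)}\sqrt h$. It therefore satisfies (\ref{E:euler}) with error $e^{O(\kappa)}h^{3/2}$ per step. By nonexpansiveness these errors add, and the Euler path is within $e^{O(\kappa)}\sqrt h$ of the diffusion in $L^p$. So Theorem~\ref{T:smooth} applies to every reference iterate.

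Both the flow and the Euler map of a stage have second derivatives at most $e^{O(\kappa)}$ in the starting point, for any noise. This follows from the variational equation, nonexpansiveness and Lemma~\ref{L:crude}(b). Use the first bound of Lemma~\ref{L:forget} and Taylor's formula to remove the translation, and the second to change the starting point to $y_s$. This gives
\begin{equation}
\label{E:merge}
\E|Y_{s,i}-Y_s|\le e^{O(\kappa)}\tau^2 .
\end{equation}

\emph{Step 2: reference iterates have low degree.} Follow a reference path from its auxiliary point through its one or two stages. Let $\Lambda$ be the largest value of $\Lambda(z)$ at its iterates. Let $u_k$ be the largest value of $\|\nabla_\xi^kz\|/k!$. The change of coordinates between consecutive stages has norm at most $3$, because $\mu^{s-1}\le2\mu^s$. Distinct steps use distinct noise coordinates, so $u_1\le C\sqrt T$.

For $k\ge2$, differentiate (\ref{E:euler}) $k$ times. The derivative $\nabla_\xi^kz$ is multiplied by $\mathrm{Id}-h\nabla^2\widehat W$, which has norm at most one. Summing the other terms of Fa\`a di Bruno's formula over the steps gives
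\[
u_k\le CT\sum_{j\ge2}\Lambda^j\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}u_{k_1}\cdots u_{k_j}.
\]
Unfolding this gives a sum over plane trees with $k$ leaves in which each internal node has at least two children. There are at most $6^k$ such trees, each with fewer than $k$ internal nodes and fewer than $2k$ edges. Hence $u_k\le(CT\Lambda)^{2k}$.

Take $k=4\kappa^4$. The path has at most $e^k$ iterates, so Theorem~\ref{T:smooth} gives $\E\Lambda^{4k}\le\kappa^{Ck}$. Consequently $\E\|\nabla_\xi^kz\|_{\rm HS}^2\le M\kappa^{Ck}$ for each iterate $z$. Let $\tilde z$ be its Hermite expansion in $\xi$, truncated at degree $\Delta\ge2k$, with the auxiliary point held fixed. A Hermite component of degree $j$ contributes $j(j-1)\cdots(j-k+1)$ times its squared norm to $\E\|\nabla_\xi^kz\|_{\rm HS}^2$. Thus
\[
\E|z-\tilde z|^2\le(2/\Delta)^kM\kappa^{Ck}\le\eta^4
\]
for some $\Delta=\kappa^{O(1)}$. There are $e^{O(\kappa^3)}$ reference iterates in all. With probability at least $0.999$, each of them, written as $w$, is therefore within $\eta$ of its polynomial approximation $\tilde w$.

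\emph{Step 3: one polynomial test.} Replace $\nabla W$ and the observables by the polynomials of Lemma~\ref{L:crude}(c). Impose the following tests on $\xi$, for all chains and all stages up to the current one.
\begin{enumerate}
\item Every $\tilde w$ lies in $\Omega_{1/2}$.
\item The $\tilde w$ satisfy each Euler step and each translation with error at most $\sqrt\eta$.
\item $|\tilde Y_{s,i}-\tilde Y_s|\le\tau^{3/2}$.
\item The average over the chains of each observable at $\tilde Y_s$ is within $\vartheta/2$ of its $\mu^s$-expectation.
\end{enumerate}
These are $e^{O(\kappa^3)}$ conditions of the form $|P(\xi)|\le1$, with $\deg P\le\kappa^{O(1)}$. With probability at least $0.99$, they all hold in the stronger form $|P(\xi)|\le1-\kappa^{-4}$. For the first two kinds this follows from Theorem~\ref{T:smooth} with $p=\kappa^4$ and Step 2. For the third it follows from (\ref{E:merge}), since there are only $e^{O(\kappa)}$ such tests. For the fourth, compare with the diffusion endpoints, which are independent samples of $\mu^s$, and choose $m$ by Chebyshev's inequality.

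Fix auxiliary points for which the conditional probability is still at least $0.99$, and put
\[
\Theta=\sum_PP^{\,2\kappa^8}.
\]
This polynomial has degree $\kappa^{O(1)}$, which is the degree we use in (F5). The stronger conditions imply $\Theta\le1$, and $\Theta\le1$ implies all the tests. Hence more than half of $\Xi$ passes the tests. The algorithm never needs to know $\Theta$. The dependence of the matrices $S_s$ on $\Xi$ is harmless, because (F5) holds for all polynomials at once.

\emph{Step 4: a vector that passes gives accurate averages.} Fix such a $\xi$. By the first two tests and nonexpansiveness, the reference paths driven by $\xi$ are within $e^{O(\kappa^3)}\sqrt\eta\le\tau^2$ of their polynomials. Thus $|Y_{s,i}-Y_s|\le2\tau^{3/2}$.

By finite differences and the bound on second derivatives, the map of stage $s$ has Jacobian at most $e^{O(\kappa)}\sqrt\tau$ on the ball of radius $\tau$ around $Y_{s-1}$. It therefore sends this ball into the ball of radius $\tau/2$ around $Y_s$. Stage $0$ contracts distances by the factor $e^{-T}$, so it sends $w^0$ to within $\tau/2$ of $Y_0$. It follows that each actual chain ends stage $s$ within $\tau$ of $Y_s$. This remains true if every step is computed with a rounding error of at most $\eta$.

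By the fourth test, the averages for $\xi$ have accuracy $\vartheta$. This holds for a majority of $\Xi$, so it holds for the medians, and the induction is complete.

Finally, $|\Xi|$ and the number of steps are $\exp(\kappa^{O(1)})$. Runs that pass the tests stay within norm $e^{\kappa^2}$, so any run that exceeds it can be stopped and assigned arbitrary averages. All numbers are then needed to $\kappa^{O(1)}$ bits. The one-dimensional integrals $\psi,q,\chi$ can be evaluated by elementary quadrature within the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Differentiate $F$ under the integral sign. Lemma~\ref{L:crude}(a) and (F1) show that its gradient and Hessian are bounded by $e^{O(\kappa)}$ at admissible points. Forward differences and Theorem~\ref{T:eval}, with a large enough absolute constant $a$, thus give $\nabla F$ on $\mathcal C$ to accuracy $e^{-\kappa}$.

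Apply the Frank--Wolfe method \cite{Jag} to the concave function $F$, starting at $\kappa^{-2}\mathbf1\in\mathcal C$. With Hessian bound $K$, diameter $d$ and gradient error $\gamma$, its optimality gap after $j$ steps is $O(Kd^2/j+d\gamma)$. So $e^{O(\kappa)}$ steps find $c$ with $F(c)\ge\max_{\mathcal C}F-\eps/10$. By Lemma~\ref{L:window},
\[
1-\pi_\delta-\eps/5\le e^{F(c)}/\tilde I\le1 .
\]
Evaluate $F(c)$ and multiply its exponential by $\prod_r\bar L_r^{N_r}/N_r!$. By Lemma~\ref{L:scale}(b), the result $\hat G$ satisfies the stated bounds.

For this $c$, in the coordinates $x$, both $\mu_0$ and $\tilde\nu$ dominate the measure $e^{-\Phi}\tilde\nu$, whose mass is $e^{F(c)}/\tilde I$. Hence $\mu_0$ is within $\pi_\delta+\eps$ of $\nu$ in total variation. Return the computed values of
\[
\hat X_r=\frac{N_r}{\bar L_r}\E_{\mu_0}\psi'(\ell_r),\qquad\hat Q_{k,r}=N_r\E_{\mu_0}[d_{k,r}x_k\psi'(\ell_r)].
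\]
We have $0<\psi'\le3$ and $\sum_kd_{k,r}x_k\psi'(\ell_r)\le2$. The remaining bounds therefore follow from (\ref{E:ind}) and Lemma~\ref{L:scale}.
\end{proof}

\section{Computational Complexity}
\label{S:cost}
\emph{Time Requirements.} The search for the windows makes $e^{O(\kappa)}$ calls to Theorem~\ref{T:eval}. Each call performs $e^{O(\kappa^3)}$ Euler steps for each of the $\exp(\kappa^{O(1)})$ points of $\Xi$. The total is quasi-polynomial in $M$, $N$ and $1/\eps$ whenever $1/\delta$ is bounded by a fixed power of $\log((M+N)/\eps)$. Under the assumptions of Theorem~\ref{T:main}, the demands affect the cost only through their bit length. Replicated queues and rank-deficient demand matrices need no separate treatment.

\emph{Space Requirements.} The algorithm stores $\Xi$, the current position of each chain for each point of $\Xi$, and one $M\times M$ rescaling matrix. Its memory use obeys the same bound as its time.

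\emph{Comparison with MoM.} With all branches, the recursion of \cite{Cas09} visits $2^M-1$ subnetworks. With one branch, it solves linear systems of order $\binom{M+R-2}{R-1}R$. MVA visits $\prod_r(N_r+1)\ge2^R$ populations. Take $R=M$, a fixed $\delta$, and $N$ and $1/\eps$ polynomial in $M$. All three costs are then exponential in $M$. On models that satisfy Theorem~\ref{T:main} and Corollary~\ref{C:main}, our algorithm computes $G$ with relative error $2\eps$ in time $\exp((\log M)^{O(1)})$. The gain is asymptotic: the exponent produced by our proof is large, and we do not claim that the method is competitive at practical sizes.

\section{Conclusions}
\label{S:end}
We have shown that a simultaneous growth of queues and classes need not make the deterministic analysis of closed networks exponentially expensive. If every class is interactive or large, then for fixed $\delta$ the normalizing constant can be computed in quasi-polynomial time with relative error $\eps+\pi_\delta$, and the mean indices with comparable errors. This is an approximation scheme when each queue is either bounded away from saturation or sufficiently concentrated around its mean.

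The result does not cover every closed network. It excludes small classes with negligible think time, for which the derivatives of $V$ are too large near the corners of the orthant. It gives a weak bound when many long queues fluctuate on the scale of their means, since $\pi_\delta$ may then be large. Removing these two restrictions, and lowering the cost to a polynomial, remain open.

\end{document}
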